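# POLYNOMIAL OPTIMIZATION: THE EXACT COST OF A ROBUST SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tuy's successive incumbent transcending algorithm finds an essential $\varepsilon$-optimal solution of a polynomial program in finitely many steps, by evaluating polynomials with nonnegative coefficients. We determine how many evaluations this task requires when the number $n$ of variables is fixed. Let these polynomials have degree at most $D$ in each variable and values at most $H$ on the given box. Put $L=\log(H/\varepsilon)$ and assume that $L\ge C\log\log(16D)$, with $C$ depending on $n$. Then the deterministic worst-case number of evaluations is of order $(L\log(1+D/L))^n$. If $D/L\to\infty$ and $L/\log\log D\to\infty$, it is asymptotic to $\frac1{n!}\big(\frac2{\pi^2}L\log(D/L)\big)^n$. The upper bounds are attained with nonadaptive evaluations and do not depend on the number of monomials. The bit complexity is polynomial in $\log D$, the number of constraints, and the binary lengths of $H$, $\varepsilon$ and the box.

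**Key words:** *polynomial global optimization, essential optimal solution, monotonic optimization, evaluation complexity, Müntz polynomials.*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05, 41A46*

## 1 Introduction

By separating positive and negative terms, and adding at most one variable, a polynomial program over a box $[a,b]\subset\mathbb R^n_+$ can be brought to the form

$$\min\{f(x)\mid g(x)\ge0,\ x\in[a,b]\},\qquad g(x)=\min_{j=1,\dots,m}\{u_j(x)-v_j(x)\},\tag{Q}$$

where $f,u_j,v_j$ are polynomials with nonnegative coefficients. A point that violates the constraints only slightly may have an objective value far below the optimum [4, 20]. Tuy [20] therefore asked for an *essential $\varepsilon$-optimal solution*: a nonisolated feasible point that is within $\varepsilon$ of being as good as every point satisfying $g(x)\ge\varepsilon$. His main result [20, Proposition 2] is that the successive incumbent transcending (SIT) algorithm settles this question in finitely many steps. The algorithm works with values of $f,u_j,v_j$ and never expands them into monomials. This suits polynomials of high degree, which were one of its motivations.

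The SIT scheme was subsequently extended and applied, see for instance [10, 21]. Finite termination, however, says little about cost. With its monotonic bounds SIT may need on the order of $\varepsilon^{-n}$ iterations (Section 8, Example 1).

Other methods avoid this dependence on $\varepsilon$ at the price of a power of the degree $D$. One can interpolate the data from $(D+1)^n$ values and apply the algorithms of real algebraic geometry, which for fixed $n$ take time polynomial in $D$ [16]. The approximation of monomials by Newman and Rivlin [12] essentially replaces $D$ by $\sqrt D$. Sparse interpolation [3] uses a number of values proportional to the number of terms, which may itself be $(D+1)^n$. Optimization with logarithmic dependence on the degree is known for polynomials with $n+2$ terms [15]. For the much wider class of smooth Morse functions, Safey El Din, Scholten and Trélat [17] combine polynomial approximation with computer algebra, as we shall do. Their cost is exponential in the number of digits required.

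In this paper we remove both the power of $1/\varepsilon$ and the power of $D$, and show that the resulting number of evaluations is optimal. Let $n$ be fixed, let $H$ bound $f,u_j,v_j$ on the box, and put

$$L=\log\frac H\varepsilon,\qquad K=\log\Big(1+\frac DL\Big),\qquad R=\frac2{\pi^2}LK.\tag{1}$$

Assume that

$$L\ge C\log\log(16D)\tag{2}$$

for a sufficiently large constant $C$. We prove that the best deterministic algorithm needs, in the worst case, on the order of $R^n$ evaluations. If $D/L\to\infty$ and $L/\log\log D\to\infty$, it needs

$$(1+o(1))\,\frac{R^n}{n!}$$

evaluations (Theorems 1 and 2, Corollary 1). The lower bound is proved on the unit cube, and it holds even if arbitrary linear functionals of the data may be queried. The algorithm returns strictly feasible rational points, and its bit complexity depends polynomially on $\log D$ and on the lengths of $H$ and $\varepsilon$. It applies to every instance on a rational box, since (2) can be arranged by increasing $H$.

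The closest approximation results known to us concern one variable. Beckermann and Townsend [2] bound the numerical rank of real Vandermonde and Hilbert matrices by $O(\log D\log(1/\varepsilon))$. The constant $2/\pi^2$ corresponds to the rate of the Zolotarev numbers that they use. Kaye, Chen and Parcollet [8] and Zhao and Serkh [22] recover mixtures of exponentials or powers from few collocation points. Tensor products of such constructions suggest an upper bound of order $(L\log D)^n$. What we add is the correct order and leading constant in every dimension, a matching lower bound for the optimization problem itself, and a polynomial-time algorithm attaining it. The classical tools involved are credited where they appear.

Section 2 fixes the model. Section 3 constructs a space of small dimension that approximates all admissible data, and Section 4 recovers the data from their values. The algorithm is given in Section 5 and the lower bound in Section 6. Section 7 treats extensions and the role of (2), and Section 8 gives two examples.

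## 2 Essential Optimality and Its Cost

We call $f,u_1,v_1,\dots,u_m,v_m$ the *data polynomials*. Problem (Q) is *of type* $(D,H)$, where $D\ge1$ is an integer, if each data polynomial has nonnegative real coefficients, degree at most $D$ in each variable, and value at most $H$ at $b$. We take $a,b,H,\varepsilon$ rational, with $0\le a_i<b_i$ and $0<\varepsilon<H$.

Following [20], a nonisolated feasible point $\bar x$ is an *essential $\varepsilon$-optimal solution* if

$$f(\bar x)-\varepsilon\le\inf\{f(x)\mid g(x)\ge\varepsilon,\ x\in[a,b]\}.\tag{3}$$

The problem is *$\varepsilon$-essentially infeasible* if no $x\in[a,b]$ has $g(x)\ge\varepsilon$. To *solve* (Q) means to return an essential $\varepsilon$-optimal solution or to assert correctly that the problem is $\varepsilon$-essentially infeasible. This is the guarantee given by the stopping rules of SIT.

An algorithm receives $a,b,m,D,H,\varepsilon$. One *evaluation* supplies the values of all data polynomials at one point of $[a,b]$.

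After scaling the variables we may assume that $b=\mathbf 1:=(1,\dots,1)$. The coefficients of each data polynomial then sum to at most $H$. We write $\|\cdot\|$ for the maximum norm on $[0,1]$ or $[0,1]^n$. Logarithms are natural.

Throughout, $n\ge1$ and $\theta\in(0,1)$ are fixed. The constant $C$, the implied constants and all polynomial bounds may depend on them and on nothing else. We shall use the following consequence of (2). Given constants $c,\sigma>0$, if $C$ is large enough then

$$L\ge c,\qquad K\le\log(16D),\qquad c\,(L\log(16D))^c\le e^{\sigma L}.\tag{4}$$

## 3 Low-Dimensional Reformulation

The constant $2/\pi^2$ enters both our bounds through the positive decreasing function $\chi(t)=\log\coth(t/2)$, $t>0$. For distinct $\alpha,\lambda>0$,

$$\frac{|\alpha-\lambda|}{\alpha+\lambda}=e^{-\chi(|\log(\alpha/\lambda)|)},\qquad\text{and}\qquad\int_0^\infty\chi(t)\,dt=\frac{\pi^2}4.\tag{5}$$

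The integral follows from $\chi(t)=2\sum_{k\text{ odd}}e^{-kt}/k$.

### 3.1 Expansion of a Power

Let $\lambda_1,\dots,\lambda_k$ be distinct positive integers, in any order. Put $B_0=1$, and define $B_j$, the rational numbers $r_{ji}$ and the univariate polynomials $\varphi_j$ by

$$B_j(s)=\prod_{i\le j}\frac{s-\lambda_i}{s+\lambda_i},\qquad\frac{B_{j-1}(s)}{s+\lambda_j}=\sum_{i\le j}\frac{r_{ji}}{s+\lambda_i},\qquad\varphi_j(x)=\sum_{i\le j}r_{ji}x^{\lambda_i}.$$

Up to normalization and a shift of the exponents, the $\varphi_j$ are the Müntz–Legendre polynomials [5]. The expansion below is the classical one of Malmquist and Takenaka. We need to estimate it in the maximum norm.

**Lemma 1.** *Let $\alpha\ge1$, $S\ge\max\{\alpha,\lambda_1+\dots+\lambda_k\}$ and $E=3+\log S$. Put $c_j=2\lambda_jB_{j-1}(\alpha)/(\alpha+\lambda_j)$. Then*

$$\|\varphi_j\|\le E,\qquad|c_j|\le2|B_{j-1}(\alpha)|,\qquad\Big\|x^\alpha-\sum_{j=1}^kc_j\varphi_j\Big\|\le E\,|B_k(\alpha)|.$$

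*Proof.* The bound on $c_j$ is immediate. Multiply the identity

$$\frac1{s+\alpha}=\frac{2\lambda_j}{(\alpha+\lambda_j)(s+\lambda_j)}+\frac{(\alpha-\lambda_j)(s-\lambda_j)}{(\alpha+\lambda_j)(s+\lambda_j)}\cdot\frac1{s+\alpha}$$

by $B_{j-1}(\alpha)B_{j-1}(s)$ and sum over $j$. This gives

$$\frac1{s+\alpha}-\sum_{j=1}^kc_j\frac{B_{j-1}(s)}{s+\lambda_j}=B_k(\alpha)\frac{B_k(s)}{s+\alpha}.$$

The left side is the Laplace transform of $e^{-\alpha t}-\sum_jc_j\varphi_j(e^{-t})$. So it suffices to show that, for $0\le j\le k$ and $\beta\ge1$, the inverse Laplace transform $\Phi$ of $B_j(s)/(s+\beta)$ satisfies $|\Phi(t)|\le E$ for $t>0$.

For real $y\ne0$, the factor $(\mathrm iy-\lambda)/(\mathrm iy+\lambda)$ has modulus one and differs from one by at most $2\lambda/|y|$. Hence $|B_j(\mathrm iy)-1|\le\min\{2,2S/|y|\}$. The function $\Phi(t)-e^{-\beta t}$ decays exponentially and has transform $(B_j(s)-1)/(s+\beta)$. By Fourier inversion,

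$$|\Phi(t)-e^{-\beta t}|\le\frac1\pi\int_0^\infty\frac{\min\{2,2S/y\}}{\max\{1,y\}}\,dy=\frac2\pi(2+\log S).$$

Thus $|\Phi(t)|\le3+\log S$. □

### 3.2 Choice of the Exponents

We let the exponents run repeatedly through an almost geometric progression. Geometric nodes of this kind go back to Newman [11], and cyclic repetition is familiar from alternating direction methods [14]. Repetition makes the expansion decay at nearly the best rate all along its length. We can therefore truncate tensor products in the manner of Smolyak [18], which gains the factor $1/n!$. Set

$$N^+=\min\Big\{(D+1)^n,\ \frac{((1+\theta)R+CL)^n}{n!}\Big\}.$$

**Proposition 1.** *Let $C$ be sufficiently large and assume (2). In time polynomial in $\log D$ and the lengths of $H,\varepsilon$, one can list the nonzero terms of polynomials $\psi_1,\dots,\psi_M\in\mathbb Q[x_1,\dots,x_n]$, $M\le N^+$, with the following property. For every $\alpha\in\{0,\dots,D\}^n$ there are real numbers $c_{\alpha l}$, $|c_{\alpha l}|\le2^n$, such that*

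$$\Big\|x^\alpha-\sum_{l=1}^Mc_{\alpha l}\psi_l\Big\|\le\delta:=\frac{e^{-L}}{2^{n+7}M}.\tag{6}$$

*Proof.* (i) *Parameters.* Fix $\sigma>0$ with $(1+\sigma)^3\le1+\theta$. By (5) we can fix a rational $q>1$ and an integer $\ell>2$ such that, with $h=\log q$,

$$\frac2h\int_{2h}^{\ell h}\chi(t)\,dt\ \ge\ \omega:=\frac{\pi^2}{2(1+\sigma)h}.$$

These constants depend only on $\theta$. Since $L$ is large, we can find integers $T$ and $A=O(L)$ with

$$(1+\sigma)L\le\omega T,\qquad\omega(T+n)\le(1+\sigma)^2L,\qquad A\ge L,\qquad A(q-1)\ge T.$$

Put $A_0=\lceil Aq^\ell\rceil=O(L)$. If $D<A_0$, the $(D+1)^n$ monomials themselves have the required properties. Assume therefore that $D\ge A_0$, so that $K\ge\log2$.

(ii) *Exponents.* Let $I_i=[Aq^i,Aq^{i+1})$, let $i^*$ be the index with $D\in I_{i^*}$, and put $J=i^*+\ell+1$. Then $J\le K/h+\ell+1$. Define $k=TJ$ exponents by

$$\lambda_{rJ+i+1}=\lceil Aq^i\rceil+r,\qquad0\le r<T,\quad0\le i<J.$$

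Each $I_i$ has length at least $T$, so $\lambda_{rJ+i+1}\in I_i$ and the exponents are distinct.

Let $A_0\le\alpha\le D$. Then $\alpha\in I_i$ for some $i$ with $\ell\le i\le i^*$. For each fixed $r$ and each $t=1,\dots,\ell$, there is one exponent in $I_{i-t}$ and one in $I_{i+t}$. Both satisfy $|\log(\alpha/\lambda)|\le(t+1)h$. Since $\chi$ decreases, $2\sum_{t=1}^\ell\chi((t+1)h)\ge\omega$. By (5), each group of $J$ exponents with the same $r$ thus contributes a factor of modulus at most $e^{-\omega}$ to $B_k(\alpha)$. No single factor has modulus above one, so

$$|B_j(\alpha)|\le e^{-\omega r}\qquad(0\le r\le T,\ \ rJ\le j\le k).\tag{7}$$

Lemma 1 applies with $S=kq^{\ell+1}D$. As $\log D\le K+\log L$, we have $E=O(LK)$.

(iii) *The polynomials.* Consider the list

$$1,\ x,\ \dots,\ x^{A_0-1},\ \varphi_1,\ \dots,\ \varphi_k.$$

Give the monomials level $0$, and give $\varphi_j$ level $\lfloor(j-1)/J\rfloor$. The $\psi_l$ are the products $\xi_1(x_1)\cdots\xi_n(x_n)$ of members of the list whose levels sum to less than $T$.

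A member of level $r$ has position at most $A_0+(r+1)J$ in the list. So the positions of the factors of $\psi_l$ sum to at most

$$Y:=nA_0+(T+n)J\le\frac{(1+\sigma)^2LK}{\omega h}+O(L)\le(1+\theta)R+O(L).$$

Consequently $M\le\binom Yn\le((1+\theta)R+CL)^n/n!$. If $M>(D+1)^n$, we use the monomials instead. The residues

$$r_{ji}=\prod_{t<j}(-\lambda_i-\lambda_t)\Big/\prod_{t\le j,\ t\ne i}(\lambda_t-\lambda_i)$$

have length $O(k\log S)$, so the construction takes polynomial time.

(iv) *The error.* For each integer $0\le\alpha\le D$ we decompose the univariate power as $x^\alpha=\sum_{r=0}^Te_{\alpha r}$. If $\alpha<A_0$, take $e_{\alpha0}=x^\alpha$ and let the other terms be zero. Otherwise let $e_{\alpha r}$, for $r<T$, be the sum of the terms $c_j\varphi_j$ of level $r$ in Lemma 1, and let $e_{\alpha T}$ be the remainder. In both cases, by (7),

$$\|e_{\alpha r}\|\le2JEe^{-\omega r}\qquad(0\le r\le T).$$

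For a vector $\alpha$, multiply the decompositions of $x_1^{\alpha_1},\dots,x_n^{\alpha_n}$. The products with $r_1+\dots+r_n<T$ add up to a combination of the $\psi_l$ with coefficients of modulus at most $2^n$. The other products have total norm at most

$$(2(T+1)JE)^ne^{-\omega T}\le(2(T+1)JE)^ne^{-\sigma L}e^{-L}.$$

Finally $2^{n+7}M(2(T+1)JE)^n=O((LK)^{3n})$, with a constant independent of $C$. By (4) this is at most $e^{\sigma L}$, which proves (6). □

## 4 Recovery Procedure

The $\psi_l$ are few, but their degrees are large. We now replace them by piecewise polynomials of low degree and select the evaluation points. The selection uses the exchange method for submatrices of nearly maximal volume [6], also known as the construction of a barycentric spanner [1].

**Proposition 2.** *Under the hypotheses of Proposition 1, one can construct a subdivision of $[a,\mathbf 1]$ into closed rational boxes, called cells, and at most $N^+$ rational points of $[a,\mathbf 1]$, with the following property. Given the values of a data polynomial $p$ at these points, with errors at most $2^{-n-7}\varepsilon/N^+$, one can compute for each cell $Z$ a rational polynomial $\tilde p_Z$ such that*

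$$|p(x)-\tilde p_Z(x)|\le\varepsilon/16\qquad(x\in Z).\tag{8}$$

*The number of cells, the degrees of the $\tilde p_Z$ and the running time are polynomial in $\log D$ and the lengths of $a,H,\varepsilon$ and the supplied values.*

*Proof.* (i) *Cells.* Let $\lambda,d\ge1$ be integers, $x\in[0,1]$ and $y=1-x$. If $\lambda y\ge d$, then $x^\lambda$ differs from $0$ by at most $e^{-d}$. If $\lambda y\le d$, Taylor's formula gives

$$\Big|x^\lambda-\sum_{i<8d}\binom\lambda i(-y)^i\Big|\le\frac{d^{8d}}{(8d)!}\le e^{-d}.$$

Cut each interval $[a_i,1]$ at those points $1-d/\lambda$ that lie in its interior, where $\lambda$ ranges over the positive exponents occurring in the $\psi_l$. This defines the cells.

On each cell, replace every power of a variable in $\psi_l$ by the approximation valid there. A monomial changes by at most $2^ne^{-d}$. The $\psi_l$ have polynomially many terms, with coefficients of polynomial length. Hence, for a polynomially bounded $d$, the resulting piecewise polynomials $\tilde\psi_l$ satisfy $|\psi_l-\tilde\psi_l|\le\delta/(2^nM)$.

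We regard the $\tilde\psi_l$ as functions on the disjoint union $\Omega$ of the cells, and denote their span by $W$. Since the coefficients of $p$ are nonnegative and sum to at most $H$, (6) yields $w_p\in W$ with

$$\max_\Omega|p-w_p|\le2\delta H.\tag{9}$$

(ii) *Points.* Divide each edge of each cell into $128d^2$ equal parts, and let $X\subset\Omega$ consist of the resulting grid points. By Markov's inequality, a univariate polynomial of degree at most $8d$ is bounded on an edge by twice its maximum modulus at the division points. Applying this to one variable at a time gives

$$\max_\Omega|w|\le2^n\max_X|w|\qquad(w\in W).$$

Choose a basis of $W$ among the $\tilde\psi_l$, of size $M'\le M$. Its values on $X$ form a rational matrix with $M'$ independent columns. Select $M'$ independent rows. As long as exchanging a selected row for another row more than doubles the modulus of the determinant, make the exchange.

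After denominators are cleared, the nonzero minors are integers of polynomial length. The process therefore stops after polynomially many exchanges. By Cramer's rule, every row is then a combination of the selected rows with coefficients in $[-2,2]$. The set $X_0$ of selected points thus satisfies

$$\max_\Omega|w|\le2^{n+1}M\max_{X_0}|w|\qquad(w\in W).\tag{10}$$

(iii) *Interpolation.* Let $\tilde p\in W$ interpolate the supplied values on $X_0$. Their errors are at most $\delta H$, so $|\tilde p-w_p|\le3\delta H$ on $X_0$. By (9) and (10),

$$\max_\Omega|p-\tilde p|\le(2+6\cdot2^nM)\,\delta H\le2^{n+3}M\delta H=\varepsilon/16.\qquad\square$$

## 5 A Robust Algorithm

For a rational box $Z'$ contained in a cell $Z$ and a rational number $\gamma$, consider the system

$$x\in Z',\qquad\tilde f_Z(x)\le\gamma,\qquad\tilde u_{j,Z}(x)-\tilde v_{j,Z}(x)\ge\tfrac78\varepsilon\quad(j=1,\dots,m).\tag{11}$$

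It takes the place of the incumbent transcending subproblem of [20]. We use the following result of Renegar [16]. For fixed $n$, the solvability over $\mathbb R$ of a system of polynomial inequalities with rational coefficients can be decided in time polynomial in their number, their degrees and the length of their coefficients.

Call $\gamma$ *attainable* if (11) is solvable with $Z'=Z$ for some cell $Z$.

ALGORITHM FOR (Q)

*Step 0.* Construct the cells and points of Proposition 2.

*Step 1.* Evaluate the data polynomials at these points, and compute their approximations (8).

*Step 2.* Set $\gamma^-=-H$ and $\gamma^+=2H$. If $\gamma^+$ is not attainable, stop: (Q) is $\varepsilon$-essentially infeasible.

*Step 3.* While $\gamma^+-\gamma^->\varepsilon/4$, test the midpoint of $[\gamma^-,\gamma^+]$. Let it replace $\gamma^+$ if it is attainable, and $\gamma^-$ otherwise.

*Step 4.* Take a cell $Z$ for which (11) is solvable with $\gamma=\gamma^+$ and $Z'=Z$. Bisect a longest edge of $Z'$ and keep a half on which (11) remains solvable. Repeat until all edges have length at most $\varepsilon/(8nDH)$. Return the lower corner $\bar x$ of $Z'$.

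**Theorem 1.** *Fix $n\ge1$ and $\theta\in(0,1)$. There is $C=C(n,\theta)$ such that, under (2), the algorithm solves every problem (Q) of type $(D,H)$ with at most*

$$N^+=\min\Big\{(D+1)^n,\ \frac{((1+\theta)R+CL)^n}{n!}\Big\}$$

*evaluations. The evaluation points do not depend on the data polynomials, and errors up to $2^{-n-7}\varepsilon/N^+$ in the values are allowed. A returned point $\bar x$ is rational and satisfies $g(\bar x)\ge\varepsilon/2$. Apart from the evaluations, the number of bit operations is polynomial in $m$, $\log D$ and the lengths of $a,b,H,\varepsilon$.*

*Proof.* The claims about evaluations follow from Proposition 2, and only polynomially many digits of each value are needed. Steps 3 and 4 make $O(L+\log D)$ bisections. Each involves polynomially many systems (11) of polynomial degree and length. This gives the running time.

Let $z\in[a,\mathbf 1]$ satisfy $g(z)\ge\varepsilon$. By (8), $z$ satisfies the last $m$ inequalities of (11) on any cell containing it. Hence every $\gamma\ge f(z)+\varepsilon/16$ is attainable. In particular $2H$ is attainable whenever such a $z$ exists, so the conclusion in Step 2 is correct.

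Suppose that Step 4 is reached. The number $\gamma^-$ is never attainable; initially this holds because $\tilde f_Z\ge-\varepsilon/16$. So every $z$ as above satisfies

$$f(z)>\gamma^--\varepsilon/16\ge\gamma^+-5\varepsilon/16.$$

The final box contains a solution $x$ of (11). By (8), $f(x)\le\gamma^++\varepsilon/16$ and $g(x)\ge3\varepsilon/4$. The partial derivatives of a data polynomial are bounded by $DH$ on the unit cube, so it varies by at most $\varepsilon/8$ on the final box. It follows that $g(\bar x)\ge\varepsilon/2$. Also $f(\bar x)\le f(x)\le f(z)+3\varepsilon/8$ for every $z$ as above, which gives (3). Finally, all points of the box near $\bar x$ are feasible, so $\bar x$ is nonisolated. □

## 6 Lower Bound

Here $[a,b]=[0,1]^n$, $H=1$ and $m=1$, so that $\varepsilon=e^{-L}$. Other values of $H$ and $m$ follow by scaling and by repeating the constraint.

We need a large space of polynomials whose coefficients are controlled by their values. We use the classical Müntz distance formula [5, Section 4.2]. Let $\tau>0$ and let $\lambda_1,\dots,\lambda_k\ge0$ be distinct. In $L^2([0,1],\tau x^{\tau-1}dx)$, the distance from $x^{\lambda_j}$ to the span of the other powers $x^{\lambda_i}$ is

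$$\Big(\frac\tau{2\lambda_j+\tau}\Big)^{1/2}\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j+\tau}.\tag{12}$$

**Lemma 2.** *Suppose that $k_0:=\lfloor R\rfloor\ge1$. There are a set $\Lambda\subset\{1,\dots,D\}$ with $k_0\le|\Lambda|\le R^2$ and a probability measure $\nu$ on $[0,1]$ such that the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the Gram matrix $G=(\int x^{\lambda+\lambda'}d\nu)_{\lambda,\lambda'\in\Lambda}$ satisfy*

$$\sqrt{\mu_k}\ge\frac{e^{-kL/R}}{5R^2}\qquad(k=1,\dots,k_0).$$

*Proof.* For $1\le k\le k_0$ put $h=K/k$, so that $h\ge K/R>1/L$. Define $\Lambda_k=\{\lambda_1,\dots,\lambda_k\}$ by $\lambda_1=1$ and $\lambda_{i+1}=\lceil e^h\lambda_i\rceil$. Then

$$\lambda_k\le\frac{e^{kh}-1}{e^h-1}\le\frac D{Lh}\le D.$$

Since $|\log(\lambda_i/\lambda_j)|\ge|i-j|h$, (5) gives

$$\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}\ge\exp\Big(-2\sum_{t\ge1}\chi(th)\Big)\ge e^{-\pi^2/(2h)}=e^{-kL/R}.$$

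Let $\Lambda=\bigcup_{k\le k_0}\Lambda_k$, so that $k_0\le|\Lambda|\le k_0^2$. For $\lambda\in\Lambda$ let $\nu_\lambda$ be the probability measure $\tau x^{\tau-1}dx$ with $\tau=\lambda/k_0$. Let $\nu$ be the average of the $\nu_\lambda$.

Consider $p=\sum_jc_jx^{\lambda_j}$ with exponents in $\Lambda_k$. For $\tau=\lambda_j/k_0$ we have $\lambda_i+\lambda_j+\tau\le(1+1/k_0)(\lambda_i+\lambda_j)$, and $(1+1/k_0)^{k-1}\le e$. Thus (12) implies

$$\int p^2\,d\nu_{\lambda_j}\ge\frac{e^{-2kL/R}}{e^2(2k_0+1)}\,c_j^2.$$

Summing over $j$ and dividing by $|\Lambda|$, we obtain

$$\int p^2\,d\nu\ge\frac{e^{-2kL/R}}{3e^2k_0^3}\sum_jc_j^2\ge\frac{e^{-2kL/R}}{25R^4}\sum_jc_j^2.$$

This holds on a space of dimension $k$, and the min-max principle completes the proof. □

A *linear query* specifies a linear functional on polynomials and returns its exact values on the data polynomials. Evaluations, derivatives and individual coefficients are all obtained by linear queries. The next proof uses the standard device of indistinguishable inputs [13, 19]. The difficulty is to keep the coefficients nonnegative without losing the leading constant, and Lemma 2 provides for this.

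**Theorem 2.** *Fix $n\ge1$ and $\theta\in(0,1)$. There is $C=C(n,\theta)$ such that the following holds under (2), provided $(1-\theta)R\ge n$. Every deterministic algorithm that solves all problems of type $(D,1)$ with one constraint on $[0,1]^n$ makes, on some such problem, at least*

$$\frac{((1-\theta)R-n)^n}{n!}-1$$

*linear queries. This is true even for adaptive queries, and even if it is known in advance that $f(x)=x_1^D$ and $g(\mathbf 1)=2\varepsilon$.*

*Proof.* Take $\Lambda,\nu,G$ from Lemma 2 and put $Y=\lfloor(1-\theta)R\rfloor$. The Gram matrix of the monomials $x^\alpha$, $\alpha\in\Lambda^n$, for the product measure $\nu^n$ is the Kronecker power $G^{\otimes n}$. Its product eigenvectors have eigenvalues $\mu_{k_1}\cdots\mu_{k_n}$. Those with $k_1+\dots+k_n\le Y$ span a space $V$ of polynomials with

$$\dim V=\binom Yn\ge\frac{((1-\theta)R-n)^n}{n!}.$$

If $p\in V$ has coefficient vector $c$, then

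$$\|p\|\ge\|p\|_{L^2(\nu^n)}\ge(5R^2)^{-n}e^{-(1-\theta)L}\,|c|_2.\tag{13}$$

By (4) we may assume that $\varepsilon\le1/8$. Let

$$w=\frac1{4|\Lambda|^n}\sum_{\alpha\in\Lambda^n}x^\alpha,\qquad f=x_1^D,\qquad u=w+4\varepsilon x_1^D,\qquad v=w+2\varepsilon.$$

This problem is of type $(D,1)$, and $g=4\varepsilon f-2\varepsilon$. Since $g(\mathbf 1)=2\varepsilon$, the algorithm must return a feasible point $\bar x$. Feasibility means that $f(\bar x)\ge1/2$.

Suppose that the algorithm makes fewer than $\dim V-1$ queries on this problem. For $p\in V$ write

$$\hat p(x)=p(4^{1/D}x_1,x_2,\dots,x_n).$$

There is a nonzero $p\in V$ such that $\hat p(\mathbf 1)=0$ and all the queried functionals vanish on $\hat p$. Multiply $p$ by a real number so that $p(y)=\|p\|=3\varepsilon$ for some $y\in[0,1]^n$. By (13) and (4), every coefficient of $\hat p$ has modulus at most

$$12\,(5R^2)^ne^{-\theta L}\le\frac1{4R^{2n}}\le\frac1{4|\Lambda|^n}.$$

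Hence $u+\hat p$ has nonnegative coefficients, and it has the same value at $\mathbf 1$ as $u$. Replacing $u$ by $u+\hat p$ gives a second admissible problem. On it the algorithm receives the same answers, so it returns the same $\bar x$.

The point $z=(4^{-1/D}y_1,y_2,\dots,y_n)$ satisfies

$$f(z)\le1/4,\qquad(u+\hat p-v)(z)\ge-2\varepsilon+3\varepsilon=\varepsilon.$$

Since $f(\bar x)-\varepsilon\ge3/8$, condition (3) fails for the second problem, a contradiction. □

Let $N(n,D,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm solves all problems of type $(D,1)$ with one constraint on $[0,1]^n$.

**Corollary 1.** *Fix $n$, and let $L=\log(1/\varepsilon)$.*

(i) *There are positive constants $C,c_1,c_2$, depending only on $n$, such that (2) implies $c_1R^n\le N(n,D,\varepsilon)\le c_2R^n$.*

(ii) *If $D\to\infty$, $D/L\to\infty$ and $L/\log\log D\to\infty$, then*

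$$N(n,D,\varepsilon)=\frac{1+o(1)}{n!}\Big(\frac2{\pi^2}\,L\log\frac DL\Big)^n.$$

*Proof.* (i) Take $\theta=1/2$. If $D\ge L$, then $L=O(R)$. If $D<L$, then $K\ge(D/L)\log2$, so $D+1=O(R)$. In both cases Theorem 1 gives the upper bound. Theorem 2 gives the lower bound for large $R$. For bounded $R$ it suffices that one evaluation is needed to distinguish $g\equiv1$ from $g\equiv-1$.

(ii) Here $R\to\infty$ and $L=o(R)$. For each fixed $\theta$, condition (2) eventually holds. The lower and upper limits of $n!\,N/R^n$ therefore lie between $(1-\theta)^n$ and $(1+\theta)^n$. Let $\theta\to0$. □

**Remark 1.** In the range of (ii), adaptivity and access to derivatives do not improve even the leading constant. We make no claim about randomized algorithms.

## 7 Extension

**I.** Suppose that the data polynomials are given by *monotone circuits*. These are straight-line programs that apply binary additions and multiplications to the variables and to nonnegative rational constants. The degree and the number of terms may both be exponential in the size of the circuit.

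**Corollary 2.** *For fixed $n$, a problem (Q) given by monotone circuits and a valid bound $H$ can be solved in time polynomial in the lengths of the circuits and of $a,b,H,\varepsilon$.*

*Proof.* If each circuit has at most $s$ gates, take $D=2^s$, and increase $H$ if necessary so that (2) holds. It remains to carry out the evaluations.

Use floating-point arithmetic with $t$ binary digits. The exponents have polynomial length, and zeros are computed exactly. Measure the error of a positive number by the change in its logarithm. A rounding contributes at most $2^{2-t}$. An addition does not increase the larger of the incoming errors, and a multiplication at most doubles it. The final error is thus at most $2^{s+3-t}$. The true output is at most $H$, so a polynomially bounded $t$ gives the absolute accuracy required in Theorem 1. □

This covers lists of monomials with exponents written in binary, on any rational box inside $[0,1]^n$. There the largest coefficient sum serves as $H$. On larger boxes $H$ may have exponential length.

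**II.** An objective $f=f_1-f_2$, where $f_1,f_2$ are data polynomials, needs no additional variable. Use $\tilde f=\tilde f_1-\tilde f_2$ and start with $\gamma^-=-2H$. The proof of Theorem 1 then gives $f(\bar x)\le\gamma^++3\varepsilon/8$ and $f(z)>\gamma^+-3\varepsilon/8$, so (3) still holds.

A signomial program on $[0,1]^n$ whose exponents lie in $[0,D]$ and have a common denominator $q$ becomes polynomial under $x_i=y_i^q$. The bound on evaluations then holds with $qD$ in place of $D$.

**III.** In Corollary 1(i), condition (2) is necessary up to the value of $C$. To see this, we show that for $\varepsilon\le1/2$

$$N(n,D,\varepsilon)=O\big(\varepsilon^{-n}+\varepsilon^{-1}(L+\log\log(16D))\big).\tag{14}$$

If $L\sim c\log\log D$ with $0<c<1$, the right side is $o(R^n)$.

Let $F_i(t)$ be the value of $f+u+v$ when $x_i=t$ and the other coordinates equal one. For $x\le y$ in the cube we have $y^\alpha-x^\alpha\le\sum_i(y_i^{\alpha_i}-x_i^{\alpha_i})$. Hence every data polynomial satisfies

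$$0\le p(y)-p(x)\le\sum_i\big(F_i(y_i)-F_i(x_i)\big).$$

Also $F_i'(t)\le3\min\{D,1/(1-t)\}$.

Put $\eta=\varepsilon/(32n)$. Take the points $t_l=1-(1+\eta/3)^{-l}$, $l=0,1,\dots$, until $1-t_l\le\eta/(3D)$, and append the point $1$. There are $O(\varepsilon^{-1}\log(D/\varepsilon))$ points, and $F_i$ grows by at most $\eta$ between consecutive ones.

Starting at $0$, use binary search to move repeatedly to the first of these points at which $F_i$ has grown by at least $\eta$, or to $1$ if there is none. This divides $[0,1]$ into $O(1/\varepsilon)$ intervals, on each of which $F_i$ grows by at most $2\eta$. One evaluation in each product of such intervals gives constant approximations satisfying (8). Steps 2–4 then solve the problem, and (14) follows.

## 8 Illustrative Examples

The first example shows the cost of relying on monotonicity alone. The second has a short description and exponential degree.

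**Example 1.** Let $n\ge2$ and $0<\varepsilon<1/(4n)$. On $[0,1]^n$ take

$$f(x)=u(x)=\frac{x_1+\dots+x_n}n,\qquad v(x)=u(x)+\varepsilon.$$

Run SIT with the reduction of [20, Lemma 1], the bound [20, (12)] and bisection of a longest edge. There is no feasible point, so the incumbent level stays at $f(\mathbf 1)=1$, and the refinement in [20, Lemma 2(ii)] never applies.

Let $[p,q]$ be a box whose edges all have length at least $2n\varepsilon$. Then $\sum_{l\ne i}(q_l-p_l)/n\ge\varepsilon$ for each $i$, so the reduction leaves the box unchanged. Its bound is $u(q)-v(p)\ge\varepsilon$, so SIT cannot stop before dividing it. In particular, every dyadic cube with edge length in $[2n\varepsilon,4n\varepsilon)$ is generated and divided. This takes more than $(4n\varepsilon)^{-n}$ iterations. The problem is of type $(D,2)$ for every $D$, so the worst case of this version of SIT is exponential in $L$ for every degree bound.

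**Example 2.** Let $F:[0,1]^n\to[0,1]^n$ have quadratic components, each with nonnegative rational coefficients summing to one. The components of the $s$-th iterate of $F$ are the generating functions of the $s$-th generation of a branching process with $n$ types [7]. They have monotone circuits with $O(s)$ gates and degree at most $2^s$, and they may have on the order of $2^{sn}$ terms.

Form a problem (Q) from these components and rational constants in $[0,1]$, and take $\varepsilon=2^{-s}$. Then $H=1$, $D=2^s$ and

$$R\sim\frac{2\log^22}{\pi^2}\,s^2,\qquad\frac{2\log^22}{\pi^2}<0.098.$$

For $\theta=0.01$ and large $s$, Theorem 1 uses at most $(s^2/10)^n/n!$ evaluations. By Corollary 2 the total time is polynomial in $s$ and the length of the remaining input.

## 9 Conclusion

The monotonic form of a polynomial program contains more information than monotonicity. Nonnegativity of the coefficients bounds their sum by a single function value, and this places the data near a space of dimension about $R^n/n!$ when the degree is high. For fixed $n$ and under (2), we have used this fact to replace finite termination by a polynomial bound on bit operations, with a number of evaluations of optimal order among deterministic methods. In the range of Corollary 1(ii) the leading constant is optimal as well. The results are worst-case statements, and the algorithm has not been implemented. The leading constant for bounded $D/L$ and the effect of randomization remain open; see [9] for related questions about function recovery.
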